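# Max-Multiflow Min-Multicut in Signed Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow of a signed matroid is a circuit with exactly one negative element. For graphs, packing flows is the integer multiflow problem, and covering them is correlation clustering. We characterize the signed matroids in which the two optima agree for all weights. The forbidden strong minors are the odd flow-stars and one signing each of $U_{2,4}$, $M(K_4)$ and $F_7^*$. This extends Seymour's max-flow min-cut theorem for matroids to any number of commodities. The proof rests on two further results for signed binary matroids. First, the cut condition guarantees an integer multiflow exactly when three small strong minors are absent. Second, odd flow-stars and odd flow-circuits are the only minimal obstructions to tightness of the linear relaxation that do not have a fat Lehman core.

## 1 Introduction

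A linear programming (LP) relaxation is most useful when both it and its dual have integer optimal solutions. It then solves two combinatorial problems and gives a min-max relation between them. The model example is the max-flow min-cut theorem. Seymour (1977) determined its exact range: it holds for an element $r$ of a matroid if, and only if, no $U_{2,4}$ or $F_7^*$ minor contains $r$. In this paper we answer the same question for an arbitrary set of commodities.

The commodities are the negative elements of a signed matroid. For signed graphs the covering problem is correlation clustering, and Lange (2020) proposed to characterize tightness of its cycle relaxation by forbidden *strong* minors, in which negative elements are never contracted. Matroids considerably widen this question. They include the simultaneous packing of $T$-joins for several sets $T$ and the packing of cuts. When the positive elements are independent, they include set packing for an arbitrary 0–1-matrix.

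We show that strong minors give a short answer in this generality. Section 3 introduces the setting. In Section 4 we characterize the signed binary matroids in which the cut condition implies an integer multiflow. In Section 5 we prove that the two infinite families found by Lange remain, for all binary matroids, the only obstructions to LP tightness without a fat core. We do not classify the fat obstructions, a problem that contains Seymour's flowing conjecture. They cannot occur in a minimal counterexample to the integer min-max relation, however, and we characterize that relation for all signed matroids in Section 6. The proofs are collected in the Appendix. They do not use Seymour's theorem.

## 2 Related Work

The theorem of Seymour (1977) treats one commodity; a shorter proof is due to Guenin (2002). Its box versions (Gerards and Laurent, 1995; Chen et al., 2008) also concern one commodity. Seymour (1981) and Marcus and Sebő (2001) characterize matroids with multiflow properties that hold for *every* choice of demand elements. We fix the demand elements. This retains tractable cases, such as single-source flows in arbitrary graphs, that no condition on the unsigned matroid can detect. For the flowing conjecture and its Eulerian variant, see Abdi and Guenin (2014).

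For a fixed demand graph, Chakrabarti et al. (2012) characterize when the cut condition implies a fractional multiflow in a series-parallel supply graph. Recent work finds further cut-sufficient families (Poremba and Shepherd, 2026) and studies obstructions for directed multiflows (Debgupta et al., 2026).

Cornaz (2011) proved the integer max-multiflow min-multicut relation for series-parallel signed graphs and raised the problem of characterizing it by strong minors. Lange (2020) characterized LP tightness when the positive subgraph is a tree or a circuit, and asked about planar graphs. We take from him the notion of a weakly minimally non-ideal flow clutter and the plan of applying the theorem of Lehman (1990) after contracting negative elements. The case of independent positive elements is the theory of balanced matrices (Berge, 1972; Fulkerson et al., 1974).

Several steps of our proofs have earlier sources. Comparing elements by the tight cuts that contain them, and using parity to group them into pairs, comes from Seymour's proof (see Schrijver, 2003, Chapter 80). Our main addition is to pass to a minimal covering family of tight cuts (Lemma 3). Pairs of core covers through a common element were used by Guenin (2001). Lemma 7 is a variant of the result of Cornuéjols et al. (2000) that minimally non-packing clutters have no fat core.

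## 3 Signed Matroids and the Flow Clutter

A *signed matroid* $M$ is a matroid whose ground set is partitioned as $E=E^+\cup E^-$. A *flow* is a circuit $C$ with $|C\cap E^-|=1$, and we write $C^+=C\cap E^+$. The flows form the *flow clutter* $\mathcal F(M)$. A *cover* is a set that meets every flow. Incidence vectors are denoted by $\chi$.

For $w\in\mathbb Z^E_{\ge0}$, let $\nu(w)$ be the largest number of flows, with repetitions, that use each element $g$ at most $w_g$ times. Let $\tau(w)$ be the least weight of a cover. Equivalently,
$$\tau(w)=\min\{w(E^+\setminus F)+w(E^-\cap F)\mid F\text{ a flat of }M\},$$
which for graphs is weighted correlation clustering.

**Definition 1.** The signed matroid $M$ is *Mengerian* if $\nu(w)=\tau(w)$ for all $w\in\mathbb Z^E_{\geq 0}$. It is *ideal*, or *flow-partitionable*, if the polyhedron $\{x\ge0\mid x(C)\ge1\ \forall C\in\mathcal F(M)\}$ is integral.

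The same terms apply to arbitrary clutters. Mengerian clutters are ideal, and both properties are closed under clutter minors (Schrijver, 2003). A *strong minor* of $M$ arises by deleting any elements and contracting positive ones, with loops allowed. These operations induce the corresponding minors of $\mathcal F(M)$.

We regard the elements of a binary matroid as vectors over $\mathrm{GF}(2)$ and write $\langle X\rangle$ for the span of $X$. Contracting $X$ means passing to the quotient by $\langle X\rangle$. A *cycle* is a set of elements with sum zero.

**Definition 2.** Let $\delta,u_1,u_2,\dots$ be linearly independent and put $v_i=u_i+\delta$. We use the following signed matroids, where indices are cyclic in the first two rows.

| Name | Positive elements | Negative elements |
|---|---|---|
| odd flow-star ($k\ge3$ odd) | $u_1,\dots,u_k$ | all $u_i+u_{i+1}$ |
| odd flow-circuit ($k\ge5$ odd) | a circuit $e_1,\dots,e_k$ | all $e_i+e_{i+1}$ |
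| flow-square | $u_1,v_1,u_2,v_2$ | $u_1+u_2,\ u_1+v_2$ |
| flow-spindle | $u_1,v_1,u_2,v_2,u_3,v_3$ | $u_1+u_2,\ u_1+u_3,\ u_2+u_3$ |
| flow-$F_7^*$ | $u_1,v_1,u_2,v_2,u_3,v_3$ | $u_1+u_2+u_3$ |

Further, *flow-$U_{2,4}$* is $U_{2,4}$ with one negative element. A non-binary signed matroid with the same signs and flows as one of these receives the same name. For example, an odd whirl with negative rim counts as an odd flow-star.

The flow-square is $K_4$ with a negative perfect matching, that is, a positive circuit $\{a,b,c,d\}$ with negative elements $a+b$ and $a+c$. The flow-spindle is a positive $K_{2,3}$ with a negative triangle on its larger side. Odd flow-stars, odd flow-circuits and flow-$U_{2,4}$ are non-ideal, since $\frac12\chi_{E^+}$ is a vertex of their polyhedra.

## 4 Integer Multiflows and the Cut Condition

In this section $M$ is binary. A *cut* is a set $Y=\{g\in E\mid\lambda_Y(g)=1\}$, where $\lambda_Y$ is a linear functional. For $z\in\mathbb Z^E$ define
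$$s_Y(z)=z(Y\cap E^+)-z(Y\cap E^-),\qquad \partial z=\sum_{g\in E}z_g\,g .$$
Then $s_Y(z)\equiv\lambda_Y(\partial z)\pmod 2$. A flow $C$ meets every cut evenly, so
$$s_Y(\chi_C)\ge0,\quad\text{with equality if, and only if, }|Y\cap C^+|\le1.\tag{1}$$

A vector $w\in\mathbb Z^E_{\ge0}$ is *admissible* if it satisfies the cut condition: $s_Y(w)\ge0$ for all cuts $Y$. Cuts with equality are *tight* for $w$. A *routing* of $w$ is a list of flows with $\sum\chi_C\le w$ and with equality on $E^-$.

**Definition 3.** The signed matroid $M$ is *routable* if every admissible vector has a routing.

A family of cuts is *covering* if each positive element lies in one of its members.

**Lemma 1.** *If the tight cuts of $w$ are covering, then every routing of $w$ satisfies $\sum\chi_C=w$, and $s_T(\chi_C)=0$ for all its flows $C$ and all tight cuts $T$. In particular, a routing exists only if $\partial w=0$.*

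For a covering family $\mathcal T$, let $\mathcal T_g=\{T\in\mathcal T\mid g\in T\}$. Group the positive elements by their sets $\mathcal T_g$. A group $D$ is an *atom* if its set $\mathcal T_D$ is inclusion-minimal among these sets. Let $\Delta(D)$ be the space of sums of an even number of elements of $D$.

In the next two lemmas, all proper strong minors of $M$ are assumed to be routable.

**Lemma 2.** *If $\mathcal T$ is a covering family of tight cuts of an admissible vector $w$, then $\partial w\in\Delta(D)$ for every atom $D$ of $\mathcal T$.*

**Lemma 3.** *Among the covering families that consist of all tight cuts of some strictly positive admissible vector, let $\mathcal T$ be inclusion-minimal. Let $D_1,\dots,D_k$ be its atoms and $a_i\in D_i$.*

1. *All spaces $\Delta(D_i)$ equal the same space $\Delta$.*
2. *Let $r\in E^-$, and let $I$ be inclusion-maximal such that the sets $\mathcal T_{D_i}$, $i\in I$, are disjoint subsets of $\mathcal T_r$. Then they partition $\mathcal T_r$, and $r+\sum_{i\in I}a_i\in\Delta$.*

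By part 1, contracting a suitable part of one atom collapses other atoms to pairs with a common difference. This produces the forbidden minors.

**Theorem 1.** *A signed binary matroid is routable if, and only if, it has no flow-square, flow-spindle or flow-$F_7^*$ strong minor.*

## 5 Idealness of Flow Clutters

A clutter is *minimally non-ideal* (MNI) if it is non-ideal and its proper minors are ideal. A signed matroid is *weakly MNI* if the same holds for strong minors. Thus $M$ is ideal exactly when it has no weakly MNI strong minor. The *degenerate projective plane* of order $k$ has the members $\{g_1,\dots,g_k\}$ and $\{g_0,g_i\}$ for $1\le i\le k$.

**Theorem 2** (Lehman, 1990). *Let $\mathcal C$ be an MNI clutter on $n$ elements that is not a degenerate projective plane of order at least three. Then it has exactly $n$ members $C_1,\dots,C_n$ of minimum size $c\ge 2$ and exactly $n$ covers $B_1,\dots,B_n$ of minimum size $b$. Each element lies in $c$ of the $C_i$, and the $\chi_{C_i}$ are linearly independent over $\mathbb R$. Moreover $d=cb-n\ge1$, and for a suitable ordering,*
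$$|C_i\cap B_j|=1+d\,[i=j],\qquad |\{i\mid f\in C_i,\ g\in B_i\}|=1+d\,[f=g].\tag{2}$$

The $C_i$ form the *core*, which is *fat* if $d\ge2$. We call a weakly MNI signed matroid *fat* if its flow clutter has an MNI minor with a fat core.

Our main tool detects non-idealness with little information about the dependencies among positive elements.

**Lemma 4.** *Let $e,g_1,\dots,g_{2m}$ be positive elements of a signed binary matroid $M$, where $m\ge1$, and put $g_0=g_{2m+1}=e$. Suppose that each $r_i=g_i+g_{i+1}$, $0\le i\le 2m$, is a negative element that lies in neither $\langle g_1,g_3,\dots,g_{2m-1}\rangle$ nor $\langle g_2,g_4,\dots,g_{2m}\rangle$. Then $M$ is non-ideal.*

Call a signed binary matroid a *ring* if $E^+=\{e_i\mid i\in\mathbb Z_n\}$ with $n\geq 3$ odd, $E^-$ consists of elements $r_i=e_i+e_{i+1}$ (not necessarily distinct), and the following hold. A set is *stable* if it contains no two consecutive $e_i$.

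- **(R1)** Every flow has at least two positive elements. If it has exactly two, they are consecutive.
- **(R2)** No stable set of size $(n-1)/2$ spans a negative element.

**Lemma 5.** *A weakly MNI signed binary matroid is fat or a ring.*

**Lemma 6.** *A weakly MNI ring is an odd flow-star or an odd flow-circuit.*

Together, these lemmas give the following result.

**Theorem 3.** *Every weakly MNI signed binary matroid is an odd flow-star, an odd flow-circuit, or fat.*

In cographic matroids, uncrossing excludes fat cores.

**Corollary 1.** *A signed cographic matroid is flow-partitionable if, and only if, it has no odd flow-star strong minor.*

The matroids of planar graphs are cographic, so this includes a positive answer to the closing question of Lange (2020).

## 6 Mengerian Signed Matroids

### 6.1 The Characterization

For the integer min-max relation, fat obstructions are never minimal.

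**Lemma 7.** *A fat weakly MNI signed matroid has a proper strong minor that is not Mengerian.*

Combining this with Theorems 1 and 3 yields our main result.

**Theorem 4.** *A signed matroid is Mengerian if, and only if, it has no odd flow-star, flow-square, flow-$F_7^*$ or flow-$U_{2,4}$ strong minor.*

A clutter has the *packing property* if $\nu=\tau$ holds for unit weights in all its minors. Conforti and Cornuéjols conjectured that such clutters are Mengerian (see Cornuéjols et al., 2000). Theorem 4 proves this for flow clutters. Let $Q_6$ be the clutter of triangles of $K_4$.

**Corollary 2.** *For the flow clutter of any signed matroid, the following are equivalent: (i) it is Mengerian; (ii) it has the packing property; (iii) no minor is $Q_6$ or the clutter of edges of an odd cycle.*

### 6.2 Discussion

With one negative element, only flow-$F_7^*$ and flow-$U_{2,4}$ can occur, and Theorem 4 is Seymour's theorem. With independent positive elements, only odd flow-stars can occur. They are the odd 2-circulant submatrices of the matrix of fundamental circuits, and we recover the min-max theorem for balanced matrices. Theorem 4 says that combining these two settings creates exactly one further obstruction, the flow-square. For graphs, odd flow-stars and the flow-square remain, which solves the problem of Cornaz (2011).

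Theorem 1 shows that routability is decided by the restrictions to $E^+$ and at most three commodities. It applies, for example, to a graph with even vertex sets $T_1,\dots,T_k$, where edges and sets are represented by their incidence vectors. A routing is then a packing of a prescribed number of $T_i$-joins for each $i$.

In the cographic matroid of a graph, admissibility means that no cycle has negative signed weight. A routing is a packing of cuts with one negative edge each. The obstructions are then $K_4$ with a negative perfect matching and the triangular prism with negative rungs.

## 7 Conclusion and Future Work

We characterized the integer max-multiflow min-multicut relation for all signed matroids, and integer sufficiency of the cut condition for all signed binary matroids. For LP tightness in binary matroids, only the fat obstructions remain undetermined. With one negative element they correspond to the MNI binary clutters, which are the subject of the flowing conjecture. Cornuéjols et al. (2009) list three fat cores of MNI clutters, and all three are cores of binary ones. This suggests a question: is the core of every fat weakly MNI signed binary matroid also the core of an MNI binary clutter?

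## A Proofs

### A.1 Section 4

**Lemma 1.**

*Proof.* The remainder $w'=w-\sum\chi_C$ is nonnegative and vanishes on $E^-$. For a tight cut $T$ we have $0=w'(T)+\sum s_T(\chi_C)$, so all terms vanish by (1). Since the tight cuts are covering, $w'=0$. Finally, $\partial\chi_C=0$ for every flow. ∎

**Lemma 2.**

*Proof.* The cuts of $M/D$ are the cuts of $M$ that avoid $D$, so the restriction of $w$ is admissible in $M/D$ and has a routing. Every positive $g\notin D$ satisfies $\mathcal T_g\not\subseteq\mathcal T_D$, and hence lies in a tight cut of $M/D$. Lemma 1, applied in $M/D$, gives $\partial w\in\langle D\rangle$. For $T\in\mathcal T_D$, the functional $\lambda_T$ is $1$ on $D$ and $0$ on $\partial w$. Thus $\partial w\in\Delta(D)$. ∎

**Lemma 3.**

*Proof.* Let $\mathcal T$ be the family of tight cuts of the admissible vector $\hat w>0$. Suppose $z\in\mathbb Z^E$ satisfies $s_T(z)\ge0$ for all $T\in\mathcal T$. For large $N$, the vector $2N\hat w+z$ is strictly positive and admissible. Its tight cuts are the $T\in\mathcal T$ with $s_T(z)=0$, and $\partial(2N\hat w+z)=\partial z$.

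For part 1, take $z=\chi_g-\chi_h$ with $g,h\in D_i$. Lemma 2 gives $g+h\in\Delta(D_j)$ for every $j$.

For part 2, take $z=-\chi_r-\sum_{i\in I}\chi_{a_i}$. Then $s_T(z)$ is $1$ on $\mathcal R=\mathcal T_r\setminus\bigcup_{i\in I}\mathcal T_{D_i}$ and $0$ on $\mathcal T\setminus\mathcal R$. If $\mathcal T\setminus\mathcal R$ were not covering, then $\mathcal R$ would contain some $\mathcal T_{D_j}$, contrary to the maximality of $I$. The minimality of $\mathcal T$ now gives $\mathcal R=\emptyset$, and Lemma 2 gives $\partial z\in\Delta$. ∎

**Theorem 1.**

*Proof.* Call a vector *bad* if it is admissible and has no routing. A bad vector of a strong minor extends to one of $M$, with weight zero on deleted elements and a large weight on contracted elements.

In each of the three listed matroids, give all elements weight one, except for weight two on the negative element of flow-$F_7^*$. This vector $w$ is half the sum of the flows of minimum size, so it is admissible. The coordinate functionals of the $u_i$ give a covering family of tight cuts, and $\partial w=\delta$. By Lemma 1, $w$ is bad. This proves necessity.

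For sufficiency, let $M$ be a counterexample with fewest elements. Its proper strong minors are routable, so every bad vector is strictly positive. Choose a bad $w$ that minimizes $w(E)$ and, subject to this, maximizes $\sum w_g^2$. Let $\mathcal W$ be its family of tight cuts, and put $\delta=\partial w$.

*Step 1: basic properties.* The family $\mathcal W$ is covering, since otherwise we could lower the weight of a positive element. In particular, there are no positive loops. No two elements of the same sign are parallel, since moving all weight from one to the other would give a bad vector with a zero entry.

For every flow $C$, the vector $w-\chi_C$ is nonnegative and not admissible. So some cut $Y$ that meets $E^-$ has $s_Y(\chi_C)>0$. By (1) and parity,
$$|C^+|\ge2,\qquad\text{and }|C^+|\ge3\text{ if }|E^-|=1.\tag{3}$$

Next, every admissible $w'$ with $w'(E)\le w(E)$ and $\partial w'=0$ has a routing. Indeed, we may assume $w'_r>0$ for some $r\in E^-$. Route $w'-\chi_r$ and subtract these flows from $w'$. The remainder $w''\ge0$ equals $\chi_r$ on $E^-$ and has $\partial w''=0$. Its positive support therefore spans $r$, which supplies the last flow. It follows that $\delta\ne0$. Also $E^+\neq\emptyset$, since otherwise admissibility would force all elements to be zero.

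*Step 2: the atoms of $\mathcal W$ are pairs.* By Lemma 2, each atom has at least two elements. For distinct $u,v$ in an atom, both vectors $w\pm(\chi_u-\chi_v)$ are admissible, have total weight $w(E)$, and keep $\mathcal W$ tight. One has a larger sum of squares than $w$, so it has a routing. Lemma 1 gives $u+v=\delta$.

Thus each atom has the form $\{u,u+\delta\}$, and we call it a *pair*. By Step 1, both $w\pm(\chi_u-\chi_v)$ have routings.

Call a flow $C$ *tight* if $s_T(\chi_C)=0$ for all $T\in\mathcal W$. If $r$ is its negative element, this means that the sets $\mathcal W_g$, $g\in C^+$, partition $\mathcal W_r$. By Lemma 1, the two routings consist of tight flows and add up to $2w$. Hence every element lies in a tight flow.

*Step 3: tight flows are short.* Choose $\mathcal T\subseteq\mathcal W$ as in Lemma 3 and use its notation. Lemma 2 gives $0\ne\delta\in\Delta$. The functionals of cuts in $\mathcal T$ vanish on $\Delta$, so $\langle D_j\rangle=\Delta\oplus\langle a_j\rangle$. We claim:

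> For every tight flow $C$, each element of $C^+$ lies in an atom of $\mathcal T$. Moreover, either $|C^+|=2$, or $|C^+|=3$ and $|E^-|=1$.

Let $r$ be the negative element of $C$. For each $g\in C^+$ choose an atom $D_i$ with $\mathcal T_{D_i}\subseteq\mathcal T_g$, and extend these indices to a maximal set $I$ as in Lemma 3. If $|I|=|C^+|$, the two partitions of $\mathcal T_r$ coincide, so each $g$ lies in its chosen atom. In view of (3), it suffices to show that $|I|\ge3$ forces $k=3$ and $|E^-|=1$. Let $\{1,2,3\}\subseteq I$.

We use the following construction. Given $0\ne t\in\langle D_j\rangle$, choose a basis of $\langle D_j\rangle$ inside $D_j$ and remove an element that occurs in the expansion of $t$. The remaining set $S$ is nonempty and spans a hyperplane of $\langle D_j\rangle$ different from $\Delta$. Modulo $\langle S\rangle$, both $\Delta$ and $\langle D_j\rangle$ become $\{0,\delta'\}$, where $\delta'\neq0$ is the image of $t$.

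Suppose $k\ge4$. The $a_i$ with $i\in I\cup\{4\}$ are independent modulo $\Delta$. Indeed, $a_4\notin\Delta$, and for $i\ne4$ a cut in $\mathcal T_{D_i}\setminus\mathcal T_{D_4}$ contains $a_i$ and none of the others. Contract a set $S\subseteq D_4$ as above, together with all $a_i$ for $i\in I\setminus\{1,2,3,4\}$. In the quotient, $a_1,a_2,a_3,\delta'$ are independent. For $i\le3$, the set $D_i$ maps onto $\{a_i,a_i+\delta'\}$, because $\Delta(D_i)=\Delta$. The image of $r$ is $a_1+a_2+a_3$ or $a_1+a_2+a_3+\delta'$. Either case gives flow-$F_7^*$. Hence $k=3$.

Suppose there is a negative element $r'\ne r$. It lies in a tight flow, which gives a maximal index set $I'$ with at least two elements, say $1$ and $2$. By Lemma 3, both $r$ and $r'$ lie in $a_1+a_2+\langle D_3\rangle$. Contract the set $S\subseteq D_3$ constructed for $t=r+r'$. Then $r,r'$ become $a_1+a_2$ and $a_1+a_2+\delta'$ in some order. With the images of $D_1$ and $D_2$ they form a flow-square. This proves the claim.

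*Step 4: every positive element lies in a pair.* Suppose $x\in E^+$ does not, and take a pair $\{u,v\}$ with $\mathcal W_v\subseteq\mathcal W_x$. By Steps 2 and 3, $x$ lies in an atom of $\mathcal T$, so $\mathcal T_v=\mathcal T_x$. Thus $w'=w+\chi_x-\chi_v$ is admissible and keeps $\mathcal T$ tight. As $\partial w'=u+x\ne0$, it is bad.

Put $w''=w+\chi_u-\chi_v$, and let $C$ be a flow through $x$ in a routing of $w''$. Then $C$ is tight and $w''-\chi_C$ is admissible. Since $w''_u\ge2$, the vector
$$w'-\chi_C=(w''-\chi_C)+\chi_x-\chi_u$$
is nonnegative. The right-hand side shows that it satisfies the cut condition for cuts containing $x$.

If a cut $Y$ avoids $x$ and meets $E^-$, then $|Y\cap C^+|\le1$ by Step 3. (When $|C^+|=3$, the cut contains the only negative element, so the intersection is odd.) Hence $s_Y(w'-\chi_C)=s_Y(w')\ge0$. Cuts that avoid $E^-$ impose no condition. So $w'-\chi_C$ is admissible and lighter than $w$. Adding $C$ to its routing routes $w'$, a contradiction.

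*Step 5: conclusion.* Write the pairs as $P_i=\{u_i,v_i\}$, and put $\mathcal W_i=\mathcal W_{P_i}$. These sets are nonempty and pairwise incomparable. Representatives of pairs with disjoint sets $\mathcal W_i$ are independent modulo $\delta$. A tight flow with three positive elements would therefore give flow-$F_7^*$. So all tight flows have two positive elements.

Form a graph $H$ by joining $i$ and $j$ if a tight flow meets $P_i$ and $P_j$. In that case $\mathcal W_i\cap\mathcal W_j=\emptyset$. Exactly one of $u_i+u_j$ and $u_i+v_j$ is then a negative element, since there is no flow-square. Call it $r_{ij}$.

Suppose $H$ contains a path $1,2,3,4$. Among these four pairs, a cut in $\mathcal W_2\setminus\mathcal W_4$ contains only $P_2$, and a cut in $\mathcal W_3\setminus\mathcal W_1$ contains only $P_3$. Since $\mathcal W_1$ and $\mathcal W_4$ are incomparable, $u_1,\dots,u_4,\delta$ are independent. Name the elements so that $r_{12}=u_1+u_2$ and $r_{34}=u_3+u_4$. Contracting $u_3$ and $v_4$ turns $r_{34}$ into $\delta=u_1+v_1$. This gives a flow-square on the circuit $P_1\cup P_2$.

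Hence each component of $H$ is a star or a triangle. Along a spanning forest, name the elements so that $r_{ij}=u_i+v_j$. This also holds for the remaining edge of each triangle. Otherwise its three negative elements would sum to zero and give a flow-spindle.

Now every tight flow contains exactly one $u$-element and one $v$-element. So any sum of tight flows gives the two kinds equal total weight. This cannot hold for both $w\pm(\chi_{u_1}-\chi_{v_1})$, which contradicts Step 2. ∎

### A.2 Section 5

A set $B\subseteq E^+$ is a cover exactly when $E^+\setminus B$ spans no negative element. We repeatedly use the following consequence of idealness.

**(D)** Let $M$ be ideal and let $x$ be a point of its polyhedron that vanishes on $E^-$. Then $x$ dominates a convex combination of covers contained in $E^+$. If $g,h\in E^+$ sum to a negative element and $x_g+x_h=1$, then each of these covers contains exactly one of $g,h$, and those containing $g$ have total coefficient $x_g$.

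**Lemma 4.**

*Proof.* Take an ideal counterexample with $m$ minimum. Let $U_1$ and $U_2$ be the spans of the odd and even terms in the statement. The hypothesis implies that $e\notin U_1\cup U_2$, that odd terms lie outside $U_2$, and that even terms lie outside $U_1$. Two equal terms of the same parity would allow us to shorten the sequence. Thus $e,g_1,\dots,g_{2m}$ are distinct nonzero vectors.

Call $i$ a *junction* if $r_i=e$ as vectors. Neither $0$ nor $2m$ is a junction, and no two junctions are consecutive. Keep only the listed positive elements and the $r_i$ for non-junctions $i$. Every flow now has at least two positive elements, so (D) applies to $\frac12\chi_{E^+}$. Its covers alternate across every non-junction. As $2m+1$ is odd, a junction exists.

Let $B$ be one of these covers with $e\notin B$. At a junction $i$ it contains both or neither of $g_i,g_{i+1}$. For example, if it contained only $g_{i+1}$, then $r_{i+1}=e+g_i+g_{i+2}$ would be spanned by $E^+\setminus B$. So $B$ is uniquely determined and has coefficient $\frac12$. The other covers avoid $B$, and hence $B'=E^+\setminus B$ is a cover.

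We have $g_1\in B$. At a junction, $g_i,g_{i+1}$ cannot both lie in $B$, since $r_0=g_1+g_i+g_{i+1}$ and $B'$ is a cover. So both lie in $B'$. The first junction $p$ is therefore even, $2\le p\le2m-2$, and
$$g_1,g_3,\dots,g_{p-1},g_{p+2}\in B.$$

Contract $g_{p+2}$. Then $r_{p+1}$ becomes $g_p+e$. None of $r_0,\dots,r_{p-1},r_{p+1}$ lies in $\langle B\rangle$ or $U_2$, and both spaces contain $g_{p+2}$. Thus $e,g_1,\dots,g_p$ is a shorter counterexample in this ideal minor. ∎

**Lemma 5.**

*Proof.* Since proper strong minors are ideal, an MNI minor of $\mathcal F(M)$ has the form $\mathcal C=\mathcal F(M)/R$ with $R\subseteq E^-$. Its covers are the covers of $M$ that avoid $R$. We note:

$(*)$ No cycle contained in $E^+$ meets a minimal cover $B$ in exactly one element.

Otherwise that element would be spanned by $E^+\setminus B$ and could be removed from $B$.

Suppose first that $\mathcal C$ is a degenerate projective plane of order $k\ge3$. Each $\{g_0,g_i\}$ is a minimal cover. If $g_0$ is negative, then $\{g_1,g_2\}$ is a positive cycle. If, say, $g_1$ is negative, then $\{g_0,g_2,\dots,g_k\}$ is a positive cycle. Both cases contradict $(*)$, so all $g_i$ are positive.

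By $(*)$, a positive circuit would contain all $g_i$. But then $g_2,\dots,g_k$ would span the negative element $g_0+g_1$, although $\{g_0,g_1\}$ is a cover. So the $g_i$ are independent. Contracting $g_3,\dots,g_k$ and deleting superfluous negative elements gives an odd flow-star as a proper strong minor, a contradiction.

Thus Theorem 2 applies, and we may assume $d=1$. Fix an element $e$ of $\mathcal C$. By (2), there are two indices $k,l$ with
$$C_k\cap B_k=\{e,a\},\quad C_l\cap B_l=\{e,a'\},\quad C_k\cap B_l=C_l\cap B_k=B_k\cap B_l=\{e\}.$$
If $e$ were negative, $C_k\triangle C_l$ would be a positive cycle meeting $B_k$ only in $a$. As $e$ was arbitrary, $R=E^-$.

Form a bipartite multigraph on $B_k\setminus\{e\}$ and $B_l\setminus\{e\}$, with an edge $C_i\cap(B_k\cup B_l)$ for each $C_i$ avoiding $e$. All degrees equal $c$, except that $a$ and $a'$ have degree $c-1$. Counting the edges of a component from both sides modulo $c$ shows that $a$ and $a'$ lie in the same component. Let $a=g_1,\dots,g_{2m}=a'$ be a path.

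Contract $E^+\setminus(B_k\cup B_l)$. Keep only $e$, the $g_i$, and negative elements corresponding to $C_k$, $C_l$ and the path edges. Since $B_k$ and $B_l$ are covers, Lemma 4 applies. This strong minor is therefore non-ideal and equals $M$.

Consequently $n=2m+1$, $c=2$, and the core consists of the consecutive pairs in $e,g_1,\dots,g_{2m}$. This is (R1). The complements of the $n$ covers $B_i$ are all $n$ stable sets of size $(n-1)/2$, which gives (R2). ∎

**Lemma 6.**

*Proof. Step 1: the vectors $r_i$ are distinct.* Otherwise, since $n$ is odd, we can renumber so that $r_0=r_p$ with $p$ odd and $1\le p\le n-2$. If $p\in\{1,n-2\}$, some negative element has the form $e_i+e_{i+3}$, contrary to (R1).

So $3\le p\le n-4$. Contracting $e_{n-1}$ and $e_{p+1}$ turns $r_{n-1}$ into $e_p+e_1$. Both contracted elements lie in each of the maximum stable sets
$$\{e_2,e_4,\dots,e_{n-1}\},\qquad\{e_1,e_3,\dots,e_{p-2},e_{p+1},e_{p+3},\dots,e_{n-1}\}.$$
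By (R2), Lemma 4 applies with $e=e_p$ and $g_i=e_i$ for $1\le i<p$. This gives a non-ideal proper strong minor, a contradiction.

If $E^+$ is independent, then $M$ is an odd flow-star. Otherwise let $\gamma$ be the least size of a positive circuit. By (R1), $\gamma\ge2$. Regard $E^+$ as the vertex set of an $n$-gon. A positive circuit divides it into *gaps*, the paths between its cyclically successive elements. The length of a gap is its number of edges. The number of odd gaps is odd.

*Step 2: $\gamma\ge5$, and all gaps of every shortest positive circuit are odd.* Let $S$ be a stable set that meets some positive circuit exactly once, and let $m=n-2|S|$ be the number of edges of the $n$-gon that avoid $S$. We first show that
$$m\ge2\quad\text{and}\quad\gamma\le m+2.\tag{4}$$

Delete the negative elements of these $m$ edges. The resulting minor is ideal, and by Step 1 it retains the other $r_i$. Some $e_j\in S$ is spanned by $E^+\setminus S$, and then so is $r_j$. Let $J$ be a smallest positive part of a remaining flow that avoids $S$, and put $\ell=|J|\ge2$.

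Set $x=1-1/\ell$ on $S$, $x=1/\ell$ on $E^+\setminus S$, and $x=0$ on negative elements. This point is feasible by (R1) and the choice of $J$. The remaining edges form $m$ paths, possibly single vertices, whose ends avoid $S$. Both $S$ and every cover given by (D) alternate along each path. Each such cover meets $J$, so it contains the first vertex of some path. Summing $x$ over the first vertices gives $m/\ell\ge1$.

If $r_i$ is the negative element belonging to $J$, then $J\triangle\{e_i,e_{i+1}\}$ is a nonempty cycle. Hence $\gamma\le\ell+2\le m+2$, which proves (4).

Now let $Z$ be a shortest positive circuit with $o$ odd gaps, and let $z\in Z$. Choosing alternate vertices in each gap gives a stable set $S$ with $S\cap Z=\{z\}$ and
$$m=\#\{\text{odd gaps not ending at }z\}+\#\{\text{even gaps ending at }z\}.$$
If two odd gaps meet at some $z$, then $m=o-2$. By (4), $o=\gamma\geq4$, so $\gamma$ is odd and at least five, as claimed. Otherwise $\gamma\ge2o$, and an end $z$ of an odd gap gives $m=o$. Then (4) forces $o=2$, although $o$ is odd.

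*Step 3: long gaps yield new circuits.* If $E^+$ is a circuit, $M$ is an odd flow-circuit. Otherwise every shortest positive circuit $Z$ has a *long* gap $P=(e_p,\dots,e_q)$, meaning one of length at least three. Put $W=Z\setminus\{e_p,e_q\}$. We claim that $\gamma=5$ and that some circuit consists of three interior vertices of $P$ and two elements of $W$.

In $M/W$ we have $e_p=e_q$. Keep only $e_p,\dots,e_{q-1}$ and $r_p,\dots,r_{q-1}$. This minor is ideal. Since $q-p$ is odd, (D) shows that it has a flow with at most one positive element. So $M$ has a cycle $Z'\subseteq W\cup P$ with
$$Z'\cap P=\{e_i,e_{i+1}\}\triangle G,\qquad p\le i<q,\quad |G|\le1.$$
This intersection is neither empty nor $\{e_p,e_q\}$. Hence $Z'$ and $Z\triangle Z'$ are both nonempty cycles. With $N=Z'\setminus Z$ we obtain
$$2\gamma\le|Z'|+|Z\triangle Z'|=\gamma+2|N|\le\gamma+6.$$
Therefore $\gamma=5$, $|N|=3$, and one of the two cycles is a 5-circuit. It cannot be $Z\triangle Z'$, which would equal $N\cup\{e_p,e_q\}$ and divide $P$ into four odd gaps. So $Z'$ is as claimed.

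*Step 4: descent.* Choose a shortest path $A$ of the $n$-gon that contains at least four elements and a long gap $P$ of some positive 5-circuit $Z$. Such a path exists: take three consecutive gaps, one of them long.

Obtain $Z'$ and $N$ from Step 3. At least one element $y$ of $Z'\cap W$ lies in $A$. The smallest subpath of $A$ containing $N\cup\{y\}$ has its ends in $Z'$ and contains exactly one of $e_p,e_q$. Neither of these belongs to $Z'$. So this subpath contains four elements and a long gap of $Z'$, and it is shorter than $A$. This is a contradiction. ∎

**Corollary 1.**

*Proof.* Odd flow-circuits are non-planar graphs (Lange, 2020), so they are not cographic. By Theorem 3, it remains to exclude a fat weakly MNI matroid whose circuits are the bonds of a connected graph. Let $\mathcal C=\mathcal F(M)/R$ have a fat core, so that $c\ge3$. No two elements of $R$ are parallel, since deleting one would leave $\mathcal C$ unchanged.

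Write $\nabla X$ for the edge cut of a vertex set $X$, and choose flows $\nabla X_i$ with $\nabla X_i\setminus R=C_i$. Suppose $X_i$ and $X_j$ cross. After complementing $X_j$ if necessary, both $\nabla(X_i\cap X_j)$ and $\nabla(X_i\cup X_j)$ have an odd number of negative edges. Moreover,
$$\chi_{\nabla(X_i\cap X_j)}+\chi_{\nabla(X_i\cup X_j)}\le\chi_{\nabla X_i}+\chi_{\nabla X_j}.$$
So each has exactly one negative edge and contains a flow. Counting elements outside $R$ shows that their parts outside $R$ are core members with sum $\chi_{C_i}+\chi_{C_j}$. By linear independence these are $C_i$ and $C_j$. As $R$ has no parallel elements, $\nabla(X_i\cap X_j)$ equals $\nabla X_i$ or $\nabla X_j$. This is impossible for crossing sets in a connected graph.

The $n$ cuts are thus cross-free, and they correspond to the edges of a tree. The cuts containing a given element of $\mathcal C$ form a path with $c\ge3$ edges. Every such path through the first edge of a longest path of the tree also uses its second edge. Hence one core member contains another, a contradiction. ∎

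### A.3 Section 6

**Lemma 7.**

*Proof.* Let $\mathcal C=\mathcal F(M)/R$ have a fat core, and take distinct $e,f,g\in C_1\cap B_1$. Put $I=\{i\mid e\in B_i,\,f\notin B_i\}$ and $I'=\{i\mid f\in B_i,\,e\notin B_i\}$. By (2),
$$\sum_{i\in I}\chi_{C_i}-\sum_{i\in I'}\chi_{C_i}=d(\chi_e-\chi_f).$$
Thus $|I|=|I'|>0$, and the nonnegative vector
$$w=\frac1d\sum_{i\in I}\chi_{C_i}+\Big(1-\frac1d\Big)\sum_{i\in I'}\chi_{C_i}$$
is integral. This fractional packing shows that $\tau(w)\ge|I|$ in $\mathcal C$.

The total weight of $w$ is $c|I|$. An integer packing of $|I|$ members would therefore consist of core members and exhaust $w$. Linear independence and $d\geq2$ exclude this.

Finally, $1$ is the only index with $g\in C_i$ and $e\in B_i$, and likewise for $f$. So $w_g=0$, and $\mathcal C\backslash g$ is not Mengerian. It is a minor of $\mathcal F(M\backslash g)$. ∎

**Theorem 4.**

*Proof.* Odd flow-stars and flow-$U_{2,4}$ are non-ideal. For the flow-square and flow-$F_7^*$, the bad vectors in the proof of Theorem 1 have fractional packings of value two but no integer ones. This proves necessity.

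Suppose $M$ is a binary counterexample to sufficiency with fewest elements. Its proper strong minors are Mengerian. If $M$ is non-ideal, it is therefore weakly MNI. It is not fat by Lemma 7, and it is not an odd flow-star. Nor is it an odd flow-circuit, since contracting $e_5,\dots,e_k$ there produces a flow-square. By Theorem 3, $M$ is ideal. The flow-spindle contains an odd flow-star, so $M$ is also routable by Theorem 1.

We finish with an argument in the manner of Fulkerson et al. (1974). Given $w$, choose a minimal integer vector $0\le w'\le w$ with $\tau(w')=\tau(w)=:\tau$. By idealness and LP duality, $w'$ admits a fractional packing $y$ of value $\tau$.

If some element $g$ were not saturated, reducing $y$ by less than one would give a fractional packing for $w'-\chi_g$. Then $\tau(w'-\chi_g)>\tau-1$, contrary to minimality. Hence $w'=\sum y_C\chi_C$. So $w'$ is admissible and $w'(E^-)=\tau$. Its routing consists of $\tau$ flows, and $M$ is Mengerian after all.

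Now let $M$ be any signed matroid without the listed strong minors. We may delete the elements that lie in no flow. By Bixby (1974), every element of a connected non-binary matroid lies in a $U_{2,4}$ minor. Hence, for each $r\in E^-$, the component of $M|(E^+\cup\{r\})$ containing $r$ is binary. Every component of $M|E^+$ lies in one of these components. So $M|E^+$ and all $M|(E^+\cup\{r\})$ are binary.

Fix a basis of $E^+$ and represent each element over $\mathrm{GF}(2)$ by its fundamental circuit. The resulting signed binary matroid $M'$ agrees with $M$ on each $E^+\cup\{r\}$. Thus $M$ and $M'$ have the same flows, as do their corresponding strong minors. So $M'$ has none of the listed strong minors, and the binary case applies. ∎

**Corollary 2.**

*Proof.* Clearly (i) implies (ii). The clutters in (iii) have $\nu<\tau$ for unit weights, so (ii) implies (iii). The flow clutter of the flow-square is $Q_6$. Contracting the negative elements in the clutter turns flow-$F_7^*$ into $Q_6$, flow-$U_{2,4}$ into a triangle, and an odd flow-star into an odd cycle. Hence (iii) implies (i) by Theorem 4. ∎
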